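\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sp{\mathbb{S}}
\def\LL{\mathcal{L}}
\def\BB{\mathcal{B}}
\def\QQ{\mathcal{Q}}
\def\PP{\mathcal{P}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{Depth Preconditions the Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Differential Neural Tangent Kernel (DNTK) governs the training of wide physics-informed neural networks (PINNs). Its positivity guarantees convergence, but at a rate that deteriorates with the resolution. We determine how depth changes this rate for bounded odd activations, such as tanh and sine, at the variance-preserving initialization. The spectrum of the kernel follows a power law, with an exponent set by the activation, up to a frequency that is exponential in the depth. When the exponent matches the order $m$ of a stable elliptic problem, with the boundary residual measured in its trace norm, ordinary gradient descent reaches $H^m$ error $\eps$ in $O(\log^2(1/\eps))$ steps. The network is fully connected, of depth $O(\log(1/\eps))$, and the width and sample size are polynomial in $1/\eps$. Such a match exists in every dimension $d\ge 2m+3$. With skip connections to the output, $O(\log(1/\eps))$ steps suffice in every dimension $d\geq 2$. In the kernel regime, every fixed depth requires at least a power of $1/\eps$. For arbitrary linear PDEs and the usual PINN loss, we also find the sharp depth at which the number of steps drops from superpolynomial to polynomial.
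\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a partial differential equation (PDE) by minimizing its sampled residual over the weights of a neural network (NN). The loss is nonconvex, and most convergence guarantees rely on the neural tangent kernel (NTK) \cite{Jacot}: a sufficiently wide network follows a linear iteration driven by a fixed kernel. If the Gram matrix of this kernel is positive definite, gradient descent drives the training loss to zero \cite{Gao,Lyu}. Jin and Wu \cite{JinWu} introduced the Differential Neural Tangent Kernel (DNTK) to treat several differential operators at once, and proved its positivity for deep networks. They suggested that depth strengthens positivity, and left the spectrum of the DNTK open.

The spectrum determines whether training is efficient. Since \cite{JinWu}, extreme eigenvalues and decay rates have been obtained for two-layer RePU networks \cite{JinWuEig,JinWuSym}; see also \cite{Gan} for a single operator. At any fixed depth the integral operator of the DNTK is compact, so the smallest eigenvalue of the normalized Gram matrix tends to zero as points are added. The resulting slow convergence is known as spectral bias. The known remedies are preconditioners \cite{DeRyck,He}, second-order methods \cite{XuNGD,Riedl}, and specially designed Fourier features \cite{Wang,Molina}. Depth is not usually counted among them. Indeed, the NTKs of deep and shallow ReLU networks have the same eigenvalue decay rate \cite{BiettiBach}.

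In this work, we prove that depth can remove spectral bias. The contributions are as follows.
\begin{itemize}
\item[(i)] We give two-sided eigenvalue bounds with constants independent of the depth $L$ (Theorem \ref{T:spectrum}). Up to a frequency exponential in $L$, the NTK acts, within a factor $L$, as a multiple of $(I-\Delta)^{-s}$. The order $s$ is explicit in the activation and the dimension.
\item[(ii)] If $s$ equals the order of a stable elliptic problem, gradient descent on a finite network, with finitely many samples, approximates the solution of the PDE in polylogarithmically many steps (Theorem \ref{T:main}). Skip connections to the output raise $s$ to any larger order. No fixed kernel allows fewer than polynomially many steps (Proposition \ref{P:fixed}).
\item[(iii)] For every linear problem, we locate the depth needed for polynomially many steps, including its leading constant. We also show that, without skip connections, the matching condition in (ii) is necessary (Theorem \ref{T:threshold}).
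\end{itemize}
To the best of our knowledge, (ii) is the first polylogarithmic bound on the number of steps in which unpreconditioned gradient descent on a PINN reaches a prescribed solution error.

The paper is organized as follows. Section \ref{S:setting} states the main results and compares them with earlier work. Section \ref{S:spectrum} describes the spectrum, and Section \ref{S:training} the training dynamics. The proofs are in the appendices. Throughout, $[n]=\{1,\ldots,n\}$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the activation, the domain, the operators and fixed exponents. They never depend on the depth, width, sample size, frequency, iteration, accuracy or failure probability.

\section{Deep PINNs and their kernels}\label{S:setting}

\subsection{Preliminary}

Let $d\ge2$ and $Z\sim\mathcal N(0,1)$.

\begin{assumption}\label{A:act}
The activation $\sigma$ is odd and smooth, $\sigma$ and all its derivatives are bounded, $\E\sigma(Z)^2=1$, and $\E\sigma'(Z)\neq0$.
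\end{assumption}

This assumption is in force throughout. It holds for suitable multiples of $\tanh(gz)$ and $\sin(gz)$, for every gain $g>0$. We append a constant to the input and normalize, $\iota(x)=(x,1)/\sqrt{1+|x|^2}\in\Sp^d$. The network with $L$ hidden layers of width $n$ is
\begin{equation}\label{E:net}
\begin{gathered}
f^{(1)}=W^{(1)}\iota(x),\qquad h^{(\ell)}=\sigma(f^{(\ell)}),\qquad f^{(\ell+1)}=\frac1{\sqrt n}W^{(\ell+1)}h^{(\ell)},\\
F(x;\theta)=\frac1{\sqrt n}\sum_{\ell=1}^L a_\ell\, v^{(\ell)}\cdot h^{(\ell)}.
\end{gathered}
\end{equation}
All of $\theta=(W^{(\ell)},v^{(\ell)})_{\ell\in[L]}$ is trained, starting from a vector $\theta_0$ with i.i.d.\ standard Gaussian entries. The numbers $a_\ell$ are fixed. The usual fully connected network, called \emph{plain} below, has $a_L=1$ and $a_\ell=0$ for $\ell<L$. As in \cite{Chizat}, we subtract the initial output and use $u(x;\theta)=F(x;\theta)-F(x;\theta_0)$.

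Let $\kappa(z)=\E[\sigma(X)\sigma(X')]$, where $X,X'$ are standard Gaussians with correlation $z$. The Taylor coefficients of $\kappa$ are the squared Hermite coefficients of $\sigma$, and $\kappa^{(j)}(z)=\E[\sigma^{(j)}(X)\sigma^{(j)}(X')]$ \cite{Daniely}. Thus $\kappa$ is odd, $\kappa(1)=1$, and $\kappa$ is not a polynomial. Define
\begin{equation}\label{E:exponents}
p=\kappa'(0)\in(0,1),\qquad \chi=\kappa'(1)>1,\qquad \nu=\frac{\log(1/p)}{\log\chi},\qquad s=\Big(\frac d2-1-\nu\Big)_+ .
\end{equation}
The inequality $\chi>1$ places the network in the chaotic phase of \cite{Poole}. Let $\kappa_\ell$ be the $\ell$-th iterate of $\kappa$. The infinite width NTK is
\begin{equation}\label{E:NTK}
\Theta(x,y)=\sum_{\ell=1}^La_\ell^2\,\Theta_\ell(\iota(x)\cdot\iota(y)),\qquad \Theta_0(z)=z,\quad \Theta_\ell=\kappa_\ell+(\kappa'\circ\kappa_{\ell-1})\Theta_{\ell-1};
\end{equation}
see \cite{Jacot} and Proposition \ref{P:width}. The DNTK at the operator-marked points $x^{\mathcal A},y^{\BB}$ is $\mathcal A_x\BB_y\Theta(x,y)$.

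\subsection{Motivation: the training dynamics}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, contained in a closed cube $\QQ$. Consider finitely many equations
\[
\LL_iu=\phi_i\ \text{ in }\Omega,\qquad \BB_ju=\psi_j\ \text{ on }\Gamma_j\subset\partial\Omega,
\]
with a solution $u^*$. The operators are linear, with coefficients in $C_c^\infty(\R^d)$. The $\LL_i$ have order at most $m\geq 0$ and the $\BB_j$ have order at most $m-1$. We assume that $\LL_1$ has order exactly $m$ at some point of $\Omega$. The residual is measured by
\begin{equation}\label{E:loss}
\|Tu\|^2=\sum_i\int_\Omega|\LL_iu|^2+\sum_j\int_{\Gamma_j}|\BB_ju|^2+\zeta\sum_j\iint_{\Gamma_j\times\Gamma_j}\frac{|\BB_ju(x)-\BB_ju(y)|^2}{|x-y|^d},\qquad\zeta\in\{0,1\}.
\end{equation}
The choice $\zeta=0$ is the usual PINN loss. The choice $\zeta=1$ measures the boundary residual in a trace norm, as in least-squares methods \cite{Aziz} and consistent PINNs \cite{Bonito}. By the trace theorem, $\|Tu\|\lesssim\|u\|_{H^m(\Omega)}$ in both cases.

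Both losses can be sampled. The double integral is the integral of a squared difference quotient against the finite measure $|x-y|^{2-d}\d S(x)\d S(y)$. Hence $\|Tu\|^2=\int|T_\xi u|^2\d\varpi(\xi)$ for a probability measure $\varpi$ on marked points and pairs of marked points. Here $T_\xi u$ is a fixed multiple of $\LL_iu(x)$, $\BB_ju(x)$ or $(\BB_ju(x)-\BB_ju(y))/|x-y|$. In particular,
\begin{equation}\label{E:Txi}
|T_\xi u|\le C\|u\|_{C^m(\QQ)}.
\end{equation}
We regard $T$ as an operator into $L^2(\varpi)$. The function $Tu^*$ is determined by the data. Given i.i.d.\ samples $\xi_1,\ldots,\xi_N\sim\varpi$, we run gradient descent,
\begin{equation}\label{E:GD}
\theta_{t+1}=\theta_t-\eta\nabla J_N(\theta_t),\qquad J_N(\theta)=\frac1{2N}\sum_{i=1}^N|T_{\xi_i}u(\cdot;\theta)-T_{\xi_i}u^*|^2 .
\end{equation}

Let $G$ be the integral operator on $L^2(\varpi)$ whose kernel is obtained by applying $T_\xi$ and $T_{\xi'}$ to the two variables of $\Theta$. This is the DNTK operator. We always take the standard step size $\eta=1/\lambda$, where $\lambda=\|G\|$. As $n,N\to\infty$, \eqref{E:GD} becomes the \emph{kernel iteration}
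\begin{equation}\label{E:KGD}
u_0=0,\qquad u_{t+1}(x)=u_t(x)-\eta\int e_t(\xi)\,T_\xi\Theta(x,\cdot)\,\d\varpi(\xi),\qquad e_t=T(u_t-u^*).
\end{equation}
Thus $e_{t+1}=(I-\eta G)e_t$. A rate of convergence that is independent of the resolution requires $G/\lambda$ to be bounded below uniformly on all relevant residuals.

\begin{definition}\label{D:balanced}
The problem is \textbf{stable} if $\|Tu\|\ge c\|u\|_{H^m(\Omega)}$ for all $u\in H^m(\Omega)$. The network is \textbf{balanced} if one of the following holds:
\begin{itemize}
\item[(B1)] it is plain and $s=m$;
\item[(B2)] $s<m$ and $a_\ell^2=\chi^{\ell(d/2-1-m)}$ for all $\ell\in[L]$.
\end{itemize}
We put $\tau_L=L$ in case (B1) with $m\ge1$, and $\tau_L=1$ otherwise.
\end{definition}

Stability is the classical a priori estimate for a uniquely solvable regular elliptic boundary value problem on a smooth domain \cite{LionsMagenes}. One takes $\zeta=1$ and lists each boundary operator together with its tangential derivatives, up to total order $m-1$. For the Poisson equation with Dirichlet data, this gives $\|Tu\|^2\asymp\|\Delta u\|^2_{L^2(\Omega)}+\|u\|^2_{H^{3/2}(\partial\Omega)}$. Regression is the stable problem with $m=0$ and $\LL_1=I$.

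\begin{remark}\label{R:examples}
Balance involves only $\sigma$, $d$ and $m$. It uses neither the domain nor the coefficients of the PDE.

For normalized $\sin(gz)$ we have $\kappa(z)=\sinh(g^2z)/\sinh g^2$, so $p=g^2/\sinh g^2$ and $\chi=g^2\coth g^2$. Then $\nu\to1/2$ as $g\to0$, and $\nu\to\infty$ as $g\to\infty$. For normalized $\tanh(gz)$, we have $p\to2/\pi$ and $\chi\to\infty$ as $g\to\infty$, so $\nu\to0$. By continuity, normalized convex combinations of these two activations attain every $\nu>0$.

Consequently, for $m\ge1$, (B1) can be arranged exactly when $d\ge2m+3$. The sine suffices when $d\ge2m+4$; for $m=2$ and $d=8$ the gain is $g\approx1.64$. If $m\geq1$ and $d\le2m+2$, then $s<m$ for \emph{every} activation, and (B2) is available. For regression in $d=2$, every plain network is balanced.
\end{remark}

\subsection{Main results}

The first theorem concerns the finite network and the sampled loss, and bounds the distance to the solution of the PDE.

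\begin{theorem}\label{T:main}
Let the problem be stable, the network balanced, and $r>0$. There are constants $C,C'$ with the following property. Let $\eps,\delta\in(0,1/2)$, $\|u^*\|_{H^{m+r}(\Omega)}\le1$, and
\[
L=\lceil C\log(1/\eps)\rceil,\qquad t=\lceil C\tau_L\log(1/\eps)\rceil,\qquad \min\{n,N\}\ge(\eps\delta)^{-C'}.
\]
Then, with probability at least $1-\delta$, gradient descent \eqref{E:GD} satisfies
\[
\|u(\cdot;\theta_t)-u^*\|_{H^m(\Omega)}\le\eps .
\]
\end{theorem}

Thus $O(\log^2(1/\eps))$ steps suffice in case (B1), and $O(\log(1/\eps))$ steps in case (B2).

The second theorem needs no stability, and includes the usual PINN loss for equations of any type. Let $t_L(\eps)$ be the least $t$ for which the kernel iteration gives $\|e_t\|\le\eps$ for all $u^*$ in the unit ball of $H^{m+r}(\Omega)$.

\begin{theorem}\label{T:threshold}
Let the network be plain, $\zeta\in\{0,1\}$, $r>0$ and $\beta\in(0,1)$. Put
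\[
L_*(\eps)=\frac{2\log(1/\eps)}{r\log\chi}.
\]
The following hold for all sufficiently small $\eps$.
\begin{itemize}
\item[(i)] There is an integer $L_1$, independent of $\eps$, such that $t_L(\eps)\le C\eps^{-2-2|m-s|/r}\log(1/\eps)$ for $L=\lceil L_*(\eps)\rceil+L_1$.
\item[(ii)] If $L\le(1-\beta)L_*(\eps)$, then $t_L(\eps)\ge c_A\eps^{-A}$ for every $A>0$.
\item[(iii)] For every $L\ge1$, $t_L(\eps)\ge c\,\eps^{-2(1-\beta)|m-s|/r}$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) show that $L_*$ is a sharp threshold for polynomial training time. Part (iii) and Theorem \ref{T:linear} below give a dichotomy for stable problems. The kernel iteration of a plain network of suitable depth converges in polylogarithmically many steps if and only if $s=m$.

\subsection{Comparison with existing results on depth}

The closest result is due to Radhakrishnan, Belkin and Uhler \cite{RBU}. They proved that $\Theta_L/((L+1)p^L)$ converges, at fixed distinct points, to a kernel with a singularity of order $2\nu$. They tuned this order to the dimension to obtain consistent classifiers. The exponent $\nu$, the idea of tuning it, and the splitting of an orbit of $\kappa$ used in Lemma \ref{L:orbit} all appear there. Their limit describes only the frequencies $k\lesssim\sqrt L$. From there up to $k\asymp\chi^{L/2}$, the gradients of the early layers dominate and the kernel is more singular by two orders. This second range gives the value of $s$ in \eqref{E:exponents} and determines the training time.

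Agarwal, Awasthi and Kale \cite{Agarwal} showed that depth makes the Gram matrix of a fixed separated sample well conditioned. There the kernel becomes narrower than the spacing of the points, so the result gives no control between them. Here the samples resolve the kernel. The dependence of the spectrum on depth was studied numerically in \cite{YangSalman}, and through spectral moments of the covariance kernel in \cite{DiLillo}. The connection with branching processes is developed in \cite{Liang}. In that language $\nu$ is the Schr\"oder constant, and Lemma \ref{L:mass} is a weighted, averaged analogue of the lower deviation estimates in \cite{FW}. The weights in (B2) follow the principle of the BPX preconditioner \cite{BPX}, with random layers in place of nested meshes. An algorithmic separation between constant and logarithmic depth, for Boolean functions and layerwise training, is proved in \cite{Ren}.

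\section{Spectrum of the NTK at large depth}\label{S:spectrum}

Spherical harmonics diagonalize the kernel $\Theta_\ell(x\cdot y)$ on $\Sp^d$, with the normalized surface measure. Let $\mu^{(\ell)}_k$ be the eigenvalue at degree $k$. It vanishes for even $k$, so \emph{all degrees below are odd}. The proofs for this section are in Appendix \ref{SA:spectrum}.

\begin{theorem}\label{T:spectrum}
There is $c_0>0$ such that, with $\Lambda_\ell=c_0\chi^{\ell/2}$, for all $\ell\ge1$ and $k\le\Lambda_\ell$,
\begin{equation}\label{E:three}
\mu_k^{(\ell)}\asymp
\begin{cases}
p^\ell k^{-2s}(1+\ell/k^2),& d>2\nu+2,\\
p^\ell\big(1+\log(\Lambda_\ell/k)\big),& d=2\nu+2,\\
\chi^{\ell(1-d/2)},& d<2\nu+2.
\end{cases}
\end{equation}
For every $A\ge d/2$, every $\ell\geq1$ and every degree $k$,
\begin{equation}\label{E:tail}
0<\mu_k^{(\ell)}\le C_A\,\chi^{\ell(1-d/2)}\big(\chi^\ell/k^2\big)^A .
\end{equation}
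\end{theorem}

Put $\omega_\ell=\chi^{\ell(1+s-d/2)}$, which equals $p^\ell$ when $d\ge2\nu+2$. Since $\ell\lesssim1+\log(\Lambda_\ell/k)+\log k$, all three cases give
\begin{equation}\label{E:summary}
\omega_\ell k^{-2s}\lesssim\mu_k^{(\ell)}\lesssim\omega_\ell k^{-2s}\big(1+\log(\Lambda_\ell/k)\big),\qquad k\le\Lambda_\ell .
\end{equation}
The network \eqref{E:net} has the eigenvalues $\mu_k=\sum_\ell a_\ell^2\mu_k^{(\ell)}$. For a balanced network they offset the growth $k^{2m}$ caused by the differential operators.

\begin{corollary}\label{C:balanced}
Let the network be balanced and $L$ sufficiently large. There is $\omega=\omega(L)>0$ such that
\[
\mu_k\gtrsim\omega k^{-2m}\quad\text{for }k\le\Lambda_L^{1/2},\qquad\quad \mu_k\lesssim\omega k^{-2m}(1+\tau_L/k^2)\quad\text{for all }k .
\]
\end{corollary}

\section{Training of deep PINNs}\label{S:training}

The proofs for this section, and those of Theorems \ref{T:main} and \ref{T:threshold}, are in Appendix \ref{SA:training}.

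\subsection{Infinite width}

We first record the obstruction at fixed depth. It applies to any DNTK with bounded diagonal, including those of smooth and RePU networks with bias in \cite{JinWu}.

\begin{proposition}\label{P:fixed}
Replace $\Theta$ by any fixed positive semidefinite kernel for which $G$ is nonzero and has finite trace. There is $c>0$, depending on this kernel, such that for each $t\ge1$ some $u^*$ in the unit ball of $H^{m+r}(\Omega)$ has $\|e_t\|\ge ct^{-r/d}$.
\end{proposition}

For a balanced network, in contrast, the DNTK is uniformly positive up to an error that is exponentially small in the depth.

\begin{proposition}\label{P:uniform}
Let the problem be stable, the network balanced, $0<\rho<1/2$, and $L$ sufficiently large. Then $\omega\lesssim\lambda\lesssim\tau_L\omega$, and
\[
\langle GTu,Tu\rangle\ge\omega\Big(c\|Tu\|^2-C\chi^{-\rho L/2}\|u\|^2_{H^{m+\rho}(\Omega)}\Big),\qquad u\in H^{m+\rho}(\Omega).
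\]
\end{proposition}

Variable coefficients and the boundary move the error between frequencies, so one must also control the regularity of the iterates. We do this for an auxiliary iteration whose spectrum has no cutoff.

\begin{theorem}\label{T:linear}
Let the problem be stable, the network balanced, and $r>0$. For all $L\ge1$ and $t\ge0$,
\[
\|u_t-u^*\|_{H^m(\Omega)}\le C\big(e^{-ct/\tau_L}+e^{-cL}\big)\|u^*\|_{H^{m+r}(\Omega)} .
\]
\end{theorem}

\subsection{Finite width and finitely many samples}

To keep the width polynomial at depth $O(\log(1/\eps))$, all constants must be at most exponential in $L$. In the next two results the network is plain or balanced.

\begin{proposition}\label{P:width}
With probability at least $1-C^Ln^{-1/4}$, the following holds. For all $R\in[1,\sqrt n]$, all $\theta,\theta'$ within Euclidean distance $R$ of $\theta_0$, all $x,y\in\QQ$ and all $|\alpha|,|\alpha'|\le m$,
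\[
\big|\langle\partial^\alpha\nabla_\theta F(x;\theta),\partial^{\alpha'}\nabla_\theta F(y;\theta')\rangle-\partial_x^\alpha\partial_y^{\alpha'}\Theta(x,y)\big|\le C^LR^Cn^{-1/32}.
\]
\end{proposition}

\begin{theorem}\label{T:finite}
Let $\|u^*\|_{H^m(\Omega)}\le1$, $\eps,\delta\in(0,1/2)$, $\bar t\ge1$, and $\min\{n,N\}\ge C^L(\bar t/(\eps\delta))^C$. With probability at least $1-\delta$,
\[
\max_{t\le\bar t}\|u(\cdot;\theta_t)-u_t\|_{C^m(\QQ)}\le\eps .
\]
\end{theorem}

\section{Discussions}

We have given a quantitative form to the suggestion in \cite{JinWu} that depth strengthens the positivity of the DNTK. Each layer multiplies the range of accessible frequencies by $\sqrt\chi$. Within that range the activation sets the order of the kernel, and a matching order gives a number of steps that is polylogarithmic in $1/\eps$.

The results have several limits. They count gradient steps; the cost of one step is polynomial in $1/\eps$, with an exponent that we have not optimized, and the constants depend on $d$. For boundary value problems, the stability in Theorem \ref{T:main} comes from the trace norm in the loss. With the $L^2$ boundary penalty we prove only the polynomial bound of Theorem \ref{T:threshold}. The lower bounds concern the kernel regime and do not cover narrow networks that learn features. Nonlinear equations, hidden biases and the critical case $\chi=1$ are not treated.

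\appendix

\section{Proofs for Section \ref{S:spectrum}}\label{SA:spectrum}

By \eqref{E:NTK}, $\Theta_\ell(z)=\sum_{j\text{ odd}}\vartheta_jz^j$ with $\vartheta_j=\vartheta_j(\ell)\ge0$. Put $\Phi(M)=p^\ell M^\nu(M+\ell)$. We often use $p\chi^\nu=1$.

\begin{lemma}\label{L:orbit}
\textup{(i)} For $2\le M\le2\chi^\ell$, we have $\Theta_\ell(1-1/M)\asymp\Phi(M)$.

\textup{(ii)} For every $A\ge0$, we have $\sum_j\vartheta_jj^A\le C_A\chi^{\ell(A+1)}$.
\end{lemma}

\begin{proof}
(i) Let $z_i=\kappa_i(1-1/M)$, with $z_0=1-1/M$. Unrolling \eqref{E:NTK} gives
\begin{equation}\label{E:unroll}
\Theta_\ell(z_0)=\sum_{i=0}^\ell z_i\prod_{j=i}^{\ell-1}\kappa'(z_j).
\end{equation}
On $[0,1]$, the function $\kappa$ is increasing and convex, $\kappa(1/2)<1/2$, and $\log\kappa'$ is Lipschitz. Let $J$ be the first index with $z_J\le1/2$; then $z_J\ge\kappa(1/2)$. By convexity,
\[
\frac{1-z_{i+1}}{1-z_i}\ge2-2\kappa(\tfrac12)>1\quad(i<J),\qquad \frac{z_{i+1}}{z_i}\le2\kappa(\tfrac12)<1\quad(i\ge J).
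\]
Hence $\sum_{i<J}(1-z_i)+\sum_{i\ge J}z_i\lesssim1$.

By the mean value theorem, $(1-z_{i+1})/(1-z_i)$ and $\kappa'(z_i)$ are both $\chi e^{O(1-z_i)}$. Likewise, $z_{i+1}/z_i$ and $\kappa'(z_i)$ are both $pe^{O(z_i)}$. We use the first description for $i<J$ and the second for $i\ge J$. It follows that $\chi^J\asymp M$, so $J\le\ell+O(1)$. It also follows that the $i$-th term of \eqref{E:unroll} is comparable to $p^{\ell-J}\chi^{(J-i)_+}$. Summing gives $p^{\ell-J}(\chi^J+\ell)\asymp\Phi(M)$.

(ii) We have $\kappa_\ell'(1)=\chi^\ell$. For an integer $A\ge2$, Fa\`a di Bruno's formula and induction on $A$ give $\kappa_\ell^{(A)}(1)\le\chi\kappa_{\ell-1}^{(A)}(1)+C\chi^{\ell A}$. Thus $\kappa_\ell^{(A)}(1)\lesssim\chi^{\ell A}$, and the same bound holds for $(\kappa'\circ\kappa_{\ell-1})^{(A)}(1)$.

Next, $\Theta_\ell(1)=1+\chi\Theta_{\ell-1}(1)\lesssim\chi^\ell$. For $A\ge1$, the Leibniz rule and induction on $A$ give $\Theta_\ell^{(A)}(1)\le\chi\Theta_{\ell-1}^{(A)}(1)+C\chi^{\ell(A+1)}$. Hence $\Theta_\ell^{(A)}(1)\lesssim\chi^{\ell(A+1)}$. This proves the claim for integer $A$, and H\"older's inequality gives it for real $A$.
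\end{proof}

\begin{lemma}\label{L:mass}
For all $M\ge1$, $\sum_{j\le M}\vartheta_j\lesssim\Phi(M)$. There is a constant $D\ge2$ such that
\[
\sum_{M<j\le D^2M}\vartheta_j\gtrsim\Phi(M),\qquad1\le M\le\chi^\ell/D .
\]
\end{lemma}

\begin{proof}
If $M\le\chi^\ell$, then $\sum_{j\le M}\vartheta_j\le2\Theta_\ell(1-1/(2M))\lesssim\Phi(M)$. If $M>\chi^\ell$, the sum is at most $\Theta_\ell(1)\lesssim\chi^\ell\le\Phi(M)$.

For the lower bound, note that $a^\nu\Phi(M)\le\Phi(aM)\le a^{\nu+1}\Phi(M)$ for $a\ge1$. Split the series for $\Theta_\ell(1-1/(DM))$ at $M$ and at $2^iD^2M$, $i\ge0$. Lemma \ref{L:orbit}(i) and the upper bound give
\[
c\,\Phi(DM)\le\sum_{M<j\le D^2M}\vartheta_j+C\,\Phi(DM)\Big(D^{-\nu}+\sum_{i\ge0}(2^{i+1}D)^{\nu+1}e^{-2^iD}\Big),
\]
with $c,C$ independent of $D$. For large $D$ the last term is at most half of the left side.
\end{proof}

\subsection{Proof of Theorem \ref{T:spectrum}}

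For odd $j$ and $k$, let $\gamma_k(j)$ be the eigenvalue of $(x\cdot y)^j$ at degree $k$. It vanishes for $k>j$. For $k\le j$, the Funk--Hecke and Rodrigues formulas give (see \cite{AM})
\[
\gamma_k(j)=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi}\,\frac{j!}{2^k(j-k)!}\,\frac{\Gamma(\frac{j-k+1}2)}{\Gamma(\frac{j+k+d+1}2)} .
\]
Therefore $\gamma_1(j)\asymp j^{-d/2}$ and
\[
\gamma_k(j)=\gamma_1(j)\prod_{i\text{ odd},\ i\le k-2}\frac{j-i}{j+i+d+1}.
\]
Each factor is at most $e^{-i/j}$. If $j\ge k^2$, it is at least $e^{-2(2i+d+1)/j}$. Thus, for every $A\geq 0$,
\begin{equation}\label{E:gamma}
\gamma_k(j)\le C_Aj^{-d/2}\min\{1,(j/k^2)^A\},\qquad\quad\gamma_k(j)\gtrsim j^{-d/2}\quad\text{if }j\ge k^2 .
\end{equation}
We have $\mu_k^{(\ell)}=\sum_j\vartheta_j\gamma_k(j)$. This is positive because $\vartheta_j>0$ for infinitely many $j$. By \eqref{E:gamma} it is at most $C_Ak^{-2A}\sum_j\vartheta_jj^{A-d/2}$, and Lemma \ref{L:orbit}(ii) gives \eqref{E:tail}.

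Take $c_0=D^{-1/2}$ and $k\le\Lambda_\ell$. For each $M\in[k^2,\Lambda_\ell^2]$, the block $M<j\le D^2M$ contributes at least
\[
c\,\Phi(M)M^{-d/2}=c\,p^\ell M^{\nu+1-d/2}(1+\ell/M)
\]
to $\mu_k^{(\ell)}$. The three lower bounds in \eqref{E:three} follow, respectively, from $M=k^2$, from the disjoint blocks $M=k^2D^{2i}\leq\Lambda_\ell^2$, and from $M=\Lambda_\ell^2$.

For the upper bounds, group the terms $j\le\chi^\ell$ dyadically, and use $\Theta_\ell(1)\lesssim\chi^\ell$ for the rest:
\[
\mu_k^{(\ell)}\lesssim p^\ell\sum_{M=2^i\le\chi^\ell}M^{\nu+1-d/2}\Big(1+\frac\ell M\Big)\min\{1,(M/k^2)^d\}+\chi^{\ell(1-d/2)} .
\]
If $d>2\nu+2$, the summands decay geometrically on both sides of $M\asymp k^2$, and the last term is $p^\ell\chi^{-\ell s}\lesssim p^\ell k^{-2s}$. If $d=2\nu+2$, the right side is at most $Cp^\ell(1+\log(\Lambda_\ell/k)+\ell/k^2)$, and $\ell/k^2\lesssim1+\log(\Lambda_\ell/k)$. If $d<2\nu+2$, the sum is at most
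\[
C\chi^{\ell(\nu+1-d/2)}+C\ell^2\max\{1,\chi^{\ell(\nu-d/2)}\}\lesssim\chi^{\ell(\nu+1-d/2)} .
\]
This proves \eqref{E:three}. \qed

\subsection{Proof of Corollary \ref{C:balanced}}

In case (B1), take $\omega=Lp^L$ if $d=2\nu+2$, and $\omega=\omega_L$ otherwise. The bounds for $k\le\Lambda_L$ follow from \eqref{E:three}. For $k>\Lambda_L$, \eqref{E:tail} gives $\mu_k\lesssim\chi^{L(1-d/2)}(\chi^L/k^2)^m=\omega_Lk^{-2m}$.

In case (B2), take $\omega=1$ and note that $a_\ell^2\omega_\ell=\chi^{-\ell(m-s)}$. Let $\ell_0\ge1$ be the first index with $\Lambda_{\ell_0}\ge k$, so that $\chi^{\ell_0}\asymp k^2$. If $k\le\Lambda_L$, then $\ell_0\le L$, and by \eqref{E:summary} this layer alone gives $\mu_k\gtrsim k^{-2m}$. For every $k$, \eqref{E:summary} and \eqref{E:tail} with $A=m+d$ give
\[
\mu_k\lesssim\sum_{\ell<\ell_0}\chi^{-\ell m}\big(\chi^\ell/k^2\big)^A+k^{-2s}\sum_{\ell\ge\ell_0}\chi^{-\ell(m-s)}(1+\ell-\ell_0)\lesssim k^{-2m},
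\]
since $s<m$. \qed

\section{Proofs for Section \ref{S:training} and the main results}\label{SA:training}

Let $V^q$ be the space of odd distributions on $\Sp^d$ with norm $\|w\|_q^2=\sum_kk^{2q}\|w_k\|_{L^2}^2$, where $w_k$ is the component of degree $k$. This norm is equivalent to that of $H^q(\Sp^d)$. The map $\iota$ is a diffeomorphism onto an open hemisphere, so $w\mapsto w\circ\iota$ maps $V^q$ continuously into $H^q_{\rm loc}(\R^d)$ for every real $q$.

Conversely, a function $u$ on $\Omega$ has a \emph{lift} $w$ with $w\circ\iota=u$ on $\Omega$ and $\|w\|_q\le C_q\|u\|_{H^q(\Omega)}$ for all $q\ge0$. To construct it, apply Stein's extension operator, multiply by a cutoff, transfer to the hemisphere, and reflect oddly. We write $Tw$ for $T(w\circ\iota)$, and $w^*$ for the lift of $u^*$. The operator $T:V^m\to L^2(\varpi)$ is bounded, with adjoint $T^*:L^2(\varpi)\to V^{-m}$.

Let $K$ multiply the component of degree $k$ by $\mu_k$, and let $\|w\|_K=\|K^{-1/2}w\|_{L^2}$ be the associated reproducing kernel norm. Then
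\begin{equation}\label{E:sphere}
G=TKT^*,\qquad\lambda=\sup_w\frac{\|Tw\|^2}{\|w\|_K^2},\qquad u_t=w^t\circ\iota,\quad w^0=0,\quad w^{t+1}=w^t-\eta KT^*e_t .
\end{equation}

\begin{lemma}\label{L:shift}
For $0<\rho<1/2$, we have $\|T^*Tw\|_{-m+\rho}\lesssim\|w\|_{m+\rho}$.
\end{lemma}

\begin{proof}
We use two facts about Lipschitz domains \cite[Chapter 3]{McLean}. Multiplication by $1_\Omega$ is bounded on $H^\rho(\R^d)$. The trace maps $H^{1\pm\rho}(\R^d)$ boundedly into $H^{1/2\pm\rho}(\partial\Omega)$, whose squared seminorm is the double integral in \eqref{E:loss} with exponent $d\pm2\rho$.

It suffices to show $|\langle Tw,Tw'\rangle|\lesssim\|w\|_{m+\rho}\|w'\|_{m-\rho}$ for smooth $w,w'$. Let $u,u'$ be their pullbacks. An interior term is at most $\|1_\Omega\LL_iu\|_{H^\rho}\|\LL_iu'\|_{H^{-\rho}}$. For a double integral, write $|x-y|^{-d}=|x-y|^{-d/2-\rho}|x-y|^{-d/2+\rho}$ and apply the Cauchy--Schwarz inequality. Both kinds of boundary term are then bounded by $C\|\BB_ju\|_{H^{1+\rho}}\|\BB_ju'\|_{H^{1-\rho}}$.
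\end{proof}

\subsection{Proof of Proposition \ref{P:fixed}}

Since $G$ has finite trace, at most $Ct$ eigenvalues of $\eta G$ exceed $1/(2t)$. Let $x_0\in\Omega$ be a point where $\LL_1$ has order $m$, and fix $0\ne\psi\in C_c^\infty(\R^d)$. By taking Fourier transforms, one sees that the principal part of $\LL_1$, frozen at $x_0$, does not annihilate $\psi$.

Let $h=c\,t^{-1/d}$ with $c$ small. A small fixed neighborhood of $x_0$ contains more than $Ct$ disjointly supported functions $\psi((x-x_i)/h)$. A combination $u^*$ of these with coefficient vector $b$ satisfies
\[
\|Tu^*\|\ge\|\LL_1u^*\|_{L^2}\gtrsim h^{d/2-m}|b|,\qquad\|u^*\|_{H^{m+r}}\lesssim h^{d/2-m-r}|b|.
\]
The second bound follows by interpolation between integer orders. Choose $b\ne0$ so that $Tu^*$ is orthogonal to the eigenvectors of the large eigenvalues. Then $\|e_t\|\ge(1-\frac1{2t})^t\|Tu^*\|\gtrsim h^r\|u^*\|_{H^{m+r}}$. \qed

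\subsection{Proof of Proposition \ref{P:uniform}}

Divide $\Theta$ by $\omega$. This does not change the kernel iteration, since $\eta=1/\lambda$. Corollary \ref{C:balanced} gives $\lambda\lesssim\sup_k\mu_kk^{2m}\lesssim\tau_L$. Testing \eqref{E:sphere} with a harmonic of degree one and using stability gives $\lambda\gtrsim1$.

Put $\Lambda=\Lambda_L^{1/2}\asymp\chi^{L/4}$. Let $\wt K$ have the eigenvalues $\mu_k+c_1k^{-2m}1_{k>\Lambda}$, and let $\wt G=T\wt KT^*$. Fix $c_1>0$, independent of $L$, so small that $\|\wt G\|\le\frac32\lambda$.

Let $e=Tu$, and let $w$ be the lift of $u$. Stability gives $\|w\|_m\lesssim\|e\|$. Since $\langle T^*e,w\rangle=\|e\|^2$, we get $\|T^*e\|_{-m}\gtrsim\|e\|$. All eigenvalues of $\wt K$ are at least $ck^{-2m}$, so
\begin{equation}\label{E:coercive}
\langle\wt Ge,e\rangle\gtrsim\|T^*e\|_{-m}^2\gtrsim\|e\|^2\qquad\text{for all $e$ in the range of $T$}.
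\end{equation}
By Lemma \ref{L:shift}, every $w\in V^{m+\rho}$ satisfies
\begin{equation}\label{E:defect}
\langle(\wt G-G)Tw,Tw\rangle\lesssim\Lambda^{-2\rho}\|w\|_{m+\rho}^2,\qquad\|(\wt G-G)Tw\|\lesssim\Lambda^{-\rho}\|w\|_{m+\rho}.
\end{equation}
The proposition follows from \eqref{E:coercive} and the first bound in \eqref{E:defect}. \qed

\subsection{Proof of Theorem \ref{T:linear}}

Assume $\|u^*\|_{H^{m+r}}=1$ and put $\rho=\min\{r,1/4\}$. By stability it suffices to bound $\|e_t\|$. This sequence is nonincreasing, so we may assume that $L$ is large. We keep the notation of the preceding proof, in which $1/\tau_L\lesssim\eta\lesssim1$. Define
\[
\wt w^0=-w^*,\qquad\wt e_t=T\wt w^t,\qquad\wt w^{t+1}=\wt w^t-\eta\wt KT^*\wt e_t .
\]
Then $\wt e_{t+1}=(I-\eta\wt G)\wt e_t$. Since $\eta\|\wt G\|\le3/2$,
\[
\|\wt e_{t+1}\|^2\le\|\wt e_t\|^2-\tfrac\eta2\langle\wt G\wt e_t,\wt e_t\rangle .
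\]
By \eqref{E:coercive}, $\|\wt e_t\|\lesssim e^{-c\eta t}$.

Corollary \ref{C:balanced} gives $\|\wt K\varphi\|_{m+\rho}\lesssim\|\varphi\|_{-m+\rho}+\tau_L\|\varphi\|_{-m}$. Apply this to $\varphi=T^*\wt e_t$, using Lemma \ref{L:shift} and $\|\wt e_t\|\lesssim1$. We obtain
\[
\|\wt w^{t+1}\|_{m+\rho}\le(1+C\eta)\|\wt w^t\|_{m+\rho}+C\eta\tau_L,\qquad\text{so}\qquad\|\wt w^t\|_{m+\rho}\lesssim\tau_Le^{C\eta t}.
\]
Moreover, $e_0=\wt e_0$ and
\[
e_{t+1}-\wt e_{t+1}=(I-\eta G)(e_t-\wt e_t)+\eta(\wt G-G)\wt e_t .
\]
Since $\|I-\eta G\|\le1$, \eqref{E:defect} gives, for some constant $C_2$,
\[
\|e_t\|\lesssim e^{-c\eta t}+L\chi^{-\rho L/4}e^{C_2\eta t}.
\]
Let $t_0=\lfloor\rho L\log\chi/(8C_2\eta)\rfloor$. For $t\le t_0$, the second term is at most $L\chi^{-\rho L/8}$, which proves the claim. For $t>t_0$, use $\|e_t\|\le\|e_{t_0}\|\lesssim e^{-cL}$. \qed

\subsection{Proof of Proposition \ref{P:width}}

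Consider random variables indexed by $n$, $L$, layers, neurons and points of $\QQ$. We write $X=\OO(a)$ if, for every $P\ge2$, there is $C_P$ with $\|X\|_{L^P}\le C_P^La$, uniformly in the indices. Such bounds are preserved by averages and by sums over layers, and they multiply in products with a bounded number of factors. Note that $a_\ell=\OO(1)$.

For an $n\times n$ standard Gaussian matrix, $\mathbb P(\|W\|>2\sqrt n+a)\le e^{-a^2/2}$. By independence of the layers,
\begin{equation}\label{E:prodW}
\prod_{\ell=2}^L\big(1+n^{-1/2}\|W^{(\ell)}\|\big)=\OO(1).
\end{equation}
Fix $q=2m+d+1$. Sobolev embedding and interpolation give, on $\QQ$ and on $\QQ\times\QQ$,
\begin{equation}\label{E:interp}
\|g\|_{C^{2m}}^2\lesssim\|g\|_{L^2}\|g\|_{H^{2q}}.
\end{equation}
This holds for vector-valued $g$ with the same constant, by testing against unit vectors.

\emph{Step 1: moments at initialization.} Let $\dot\theta$ be an independent copy of $\theta_0$, and let a dot denote the derivative at $\theta_0$ in the direction $\dot\theta$. Thus
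\[
\dot f^{(\ell+1)}=n^{-1/2}\big(\dot W^{(\ell+1)}h^{(\ell)}+W^{(\ell+1)}\dot h^{(\ell)}\big).
\]
We claim that $\partial^\alpha f_i^{(\ell)}$ and $\partial^\alpha\dot f_i^{(\ell)}$ are $\OO(1)$ for every $\alpha$. This is clear in the first layer. Given the first $\ell$ layers of $\theta_0$ and $\dot\theta$, the corresponding quantities in layer $\ell+1$ are centered Gaussians. Their variances are $n^{-1}|\partial^\alpha h^{(\ell)}|^2$ and $n^{-1}(|\partial^\alpha h^{(\ell)}|^2+|\partial^\alpha\dot h^{(\ell)}|^2)$.

We induct on the total order of the derivative, counting the dot. Order zero follows from the boundedness of $\sigma$. A derivative of $h_i^{(\ell)}$ equals $\sigma'(f_i^{(\ell)})$ times the same derivative of $f_i^{(\ell)}$, plus products of lower order derivatives with bounded coefficients. By Minkowski's inequality, the $L^P$ norms $y_\ell$ in question satisfy $y_{\ell+1}\le C_Py_\ell+C_P^L$. This proves the claim.

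The same argument gives $\partial^\alpha\dot F=\OO(1)$. Since $|\partial^\alpha\nabla_\theta F|^2=\E[|\partial^\alpha\dot F|^2\mid\theta_0]$, all derivatives of
\[
\wh\Theta(x,y)=\langle\nabla_\theta F(x;\theta_0),\nabla_\theta F(y;\theta_0)\rangle
\]
are $\OO(1)$. By Lemma \ref{L:orbit}(ii), so are those of $\Theta$.

\emph{Step 2: concentration at initialization.} Fix $x,y$, and put $X_i=(f_i^{(\ell)}(x),f_i^{(\ell)}(y))$ and $Y_i=\dot X_i$. Given the earlier layers, the pairs $(X_i,Y_i)$ are i.i.d.\ centered Gaussian vectors. Call their covariance $\wh\Sigma_\ell$. Its blocks satisfy
\begin{gather*}
\wh\Sigma^{XX}_{\ell+1}=\frac1n\sum_i\sigma(X_i)\sigma(X_i)^\top,\qquad\wh\Sigma^{XY}_{\ell+1}=\frac1n\sum_i\sigma(X_i)(\sigma'(X_i)\odot Y_i)^\top,\\
\wh\Sigma^{YY}_{\ell+1}=\wh\Sigma^{XX}_{\ell+1}+\frac1n\sum_i(\sigma'(X_i)\odot Y_i)(\sigma'(X_i)\odot Y_i)^\top,
\end{gather*}
where $\odot$ is the entrywise product. These formulas also define $\wh\Sigma_{L+1}$. Replacing the averages by Gaussian expectations defines a deterministic sequence $\Sigma_\ell$ with $\Sigma_1=\wh\Sigma_1$. By induction, $\Sigma_\ell^{XY}=0$, and the off-diagonal entry of $\Sigma^{YY}_{\ell+1}$ is $\Theta_\ell(\iota(x)\cdot\iota(y))$.

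By the Marcinkiewicz--Zygmund inequality, each average differs from its conditional mean by $\OO(n^{-1/2})$. To compare the means, we use the Gaussian interpolation formula, which also holds for singular covariances:
\[
\E_{\wh\Sigma}\Psi-\E_\Sigma\Psi=\frac12\int_0^1\sum_{i,j}(\wh\Sigma-\Sigma)_{ij}\,\E_{\Sigma+a(\wh\Sigma-\Sigma)}[\partial_i\partial_j\Psi]\,\d a .
\]
The integrands $\Psi$ for the three blocks are polynomials in $Y$ of degrees $0$, $1$ and $2$. Their coefficients are functions of $X$ with bounded derivatives. Let $\Delta_\ell^{XX},\Delta_\ell^{XY},\Delta_\ell^{YY}$ be the norms of the blocks of $\wh\Sigma_\ell-\Sigma_\ell$. Then
\begin{align*}
\Delta^{XX}_{\ell+1}&\le C\Delta^{XX}_\ell+\OO(n^{-1/2}),\\
\Delta^{XY}_{\ell+1}&\le C\Delta^{XY}_\ell+\OO(1)\Delta^{XX}_\ell+\OO(n^{-1/2}),\\
\Delta^{YY}_{\ell+1}&\le C\Delta^{YY}_\ell+\OO(1)(\Delta^{XX}_\ell+\Delta^{XY}_\ell)+\OO(n^{-1/2}).
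\end{align*}
This system is triangular, and its diagonal coefficient $C$ does not depend on $L$. Hence all three quantities are $\OO(n^{-1/2})$.

Let $v=(v^{(\ell)})_\ell\in\R^{nL}$, and let $\mathcal J(x)$ be the Jacobian of $(a_\ell h^{(\ell)}(x))_\ell$ with respect to the hidden weights $W$. By the chain rule and \eqref{E:prodW}, its operator norm is $\OO(1)$. We have
\[
\wh\Theta(x,y)=\frac1n\sum_\ell a_\ell^2\,h^{(\ell)}(x)\cdot h^{(\ell)}(y)+\frac1nv^\top\mathcal J(x)\mathcal J(y)^\top v .
\]
Given $W$, its variance is at most $2Ln^{-1}\|\mathcal J(x)\|^2\|\mathcal J(y)\|^2$. Its conditional mean is $\sum_\ell a_\ell^2\,\E[(\wh\Sigma_{\ell+1}^{YY})_{12}\mid W]$. Therefore $\E|\wh\Theta(x,y)-\Theta(x,y)|^2\le C^L/n$. By Step 1 and \eqref{E:interp},
\begin{equation}\label{E:conc}
\E\|\wh\Theta-\Theta\|^2_{C^{2m}(\QQ\times\QQ)}\le C^Ln^{-1/2}.
\end{equation}

\emph{Step 3: a good event.} As in \cite{Liu}, the change of the gradient is controlled by the largest entry of the backward vectors
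\begin{equation}\label{E:back}
b^{(\ell)}=n^{-1/2}\Big(a_\ell v^{(\ell)}+W^{(\ell+1)\top}\big(\sigma'(f^{(\ell+1)})\odot b^{(\ell+1)}\big)\Big),
\end{equation}
where the second term is absent for $\ell=L$. Given $W$, each entry $b_i^{(\ell)}(x;\theta_0)$ is a centered Gaussian. By \eqref{E:prodW}, its standard deviation is $\OO(n^{-1/2})$. So $B(x)=\max_{i,\ell}|b_i^{(\ell)}(x;\theta_0)|$ satisfies
\[
\E B(x)^2\le\Big(\sum_{i,\ell}\E|b_i^{(\ell)}(x;\theta_0)|^4\Big)^{1/2}\le C^Ln^{-1/2}.
\]
Fix a small $\beta>0$, to be chosen below. With probability at least $1-C^Ln^{-1/4}$, the following hold at $\theta_0$:
\begin{gather*}
\|W^{(\ell)}\|\le3\sqrt n\ \ (\ell\ge2),\qquad|v^{(\ell)}|\le3\sqrt n,\qquad\max_{i,\ell}\|f_i^{(\ell)}\|_{C^{2q}(\QQ)}\le n^\beta,\\
\|B\|_{L^2(\QQ)}\le n^{-1/8},\qquad\|\wh\Theta-\Theta\|_{C^{2m}}\le n^{-1/8}.
\end{gather*}
The first two are Gaussian tail bounds. The third follows from Step 1, the embedding $W^{1,P}\subset C^0$ with $P>\max\{d,2/\beta\}$, and a union bound. The last two follow from Markov's inequality. The rest of the proof is deterministic on this event.

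\emph{Step 4: perturbation.} Let $|\theta-\theta_0|\le R\le\sqrt n$, so that $\|W^{(\ell)}\|\le4\sqrt n$ for $\ell\geq2$ and $|v^{(\ell)}|\le4\sqrt n$ at $\theta$. Let $\Delta$ now denote the change from $\theta_0$ to $\theta$. We write $\PP$ for any bound $C^L(Rn^\beta)^C$ with $C$ independent of $\beta$.

First, $|\partial^\alpha\Delta f^{(\ell)}|\le\PP$ for $|\alpha|\le2q$, in the Euclidean norm. This is clear for $\ell=1$, and
\[
|\partial^\alpha\Delta f^{(\ell+1)}|\le4|\partial^\alpha\Delta h^{(\ell)}|+Rn^{-1/2}|\partial^\alpha h^{(\ell)}(\theta_0)|\le C|\partial^\alpha\Delta f^{(\ell)}|+\PP .
\]
The second inequality holds by induction on $|\alpha|$. For $\alpha=0$ it follows from the Lipschitz continuity of $\sigma$. For $\alpha\ne0$, expand $\partial^\alpha\Delta h^{(\ell)}-\sigma'(f^{(\ell)}(\theta))\odot\partial^\alpha\Delta f^{(\ell)}$ by Fa\`a di Bruno's formula and telescope. Each resulting product has one factor that is a lower order difference, bounded by $\PP$ in Euclidean norm. Its other factors are bounded by $\PP$ entrywise.

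It follows that the entries of $\partial^\alpha f^{(\ell)}$ at $\theta$ are at most $\PP$. Let $D$ be the derivative at $\theta$ in any unit direction. The same induction gives $|\partial^\alpha Df^{(\ell+1)}|\le C|\partial^\alpha Df^{(\ell)}|+\PP$. Hence $|\partial^\alpha Dh^{(\ell)}|\le\PP$, and
\begin{equation}\label{E:gradbound}
|\partial^\alpha\nabla_\theta F(x;\theta)|\le\PP,\qquad|\alpha|\le2q .
\end{equation}

The blocks of $\nabla_\theta F$ are $n^{-1/2}a_\ell h^{(\ell)}$ and $(\sigma'(f^{(\ell)})\odot b^{(\ell)})(n^{-1/2}h^{(\ell-1)})^\top$, with $\iota(x)$ in place of $n^{-1/2}h^{(0)}$. By \eqref{E:back}, $|b^{(\ell)}|\le C^L$ and
\begin{align*}
|\Delta(\sigma'(f^{(\ell)})\odot b^{(\ell)})|&\le C|\Delta b^{(\ell)}|+C|\Delta f^{(\ell)}|B(x),\\
|\Delta b^{(\ell)}|&\le4|\Delta(\sigma'(f^{(\ell+1)})\odot b^{(\ell+1)})|+C^LRn^{-1/2}.
\end{align*}
Backward induction gives $|\Delta\nabla_\theta F(x)|\le\PP(B(x)+n^{-1/2})$. By \eqref{E:interp} and \eqref{E:gradbound}, $\|\Delta\nabla_\theta F\|_{C^m(\QQ)}\le\PP n^{-1/16}$. The same holds for $\theta'$. The quantity in the proposition is therefore at most $\PP n^{-1/16}$. Choosing $\beta$ with $C\beta\le1/32$ completes the proof. \qed

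\subsection{Proof of Theorem \ref{T:finite}}

Since $T\ne0$, some spherical harmonic $Y$, of a fixed odd degree $k_1$, has $TY\ne0$. By \eqref{E:sphere},
\begin{equation}\label{E:lambda}
\lambda\gtrsim\mu_{k_1}.
\end{equation}
Theorem \ref{T:spectrum} then gives $\eta\le C^L$. By \eqref{E:tail} and Sobolev embedding, $\|w\circ\iota\|_{C^m(\QQ)}\le C^L\|w\|_K$. With \eqref{E:Txi}, this shows that $T_\xi=\langle g_\xi,\cdot\rangle_K$ with $\|g_\xi\|_K\le C^L$. Here $g_\xi(\iota(x))=T_\xi\Theta(x,\cdot)$.

\emph{Sampling.} Put $S=\E[g_\xi\otimes g_\xi]$ and $\phi=\E[(T_\xi u^*)g_\xi]$, and let $S_N,\phi_N$ be the corresponding sample means. Then $\|S\|=\lambda$ and $w^{t+1}=w^t-\eta(Sw^t-\phi)$. Define $\wh w^t$ by the same recursion with $S_N,\phi_N$. We apply Markov's inequality to second moments, using the Hilbert--Schmidt norm for $S_N-S$. With probability at least $1-\delta/2$,
\[
\|S_N-S\|+\|\phi_N-\phi\|_K\le C^L(N\delta)^{-1/2},\qquad\frac1N\sum_i|T_{\xi_i}u^*|^2\le C/\delta .
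\]
For the stated $N$, we have $\eta\|S_N\|\le2$, so $\|I-\eta S_N\|\le1$. Also $\|w^t\|_K\le\eta t\|\phi\|_K\le C^Lt$. Subtracting the two recursions gives
\begin{equation}\label{E:sampling}
\|(\wh w^t-w^t)\circ\iota\|_{C^m(\QQ)}\le C^L\bar t^{\,2}(N\delta)^{-1/2},\qquad t\le\bar t .
\end{equation}

\emph{Finite width.} Give $\R^N$ the mean square norm $|\cdot|_N$. Let $\varrho_t$ and $\wh\varrho_t$ be the sampled residuals of $u(\cdot;\theta_t)$ and $\wh w^t$. Then $\varrho_0=\wh\varrho_0$ and $\wh\varrho_{t+1}=(I-\eta G_N)\wh\varrho_t$, where $G_N=(N^{-1}\langle g_{\xi_i},g_{\xi_j}\rangle_K)_{ij}$. This matrix has the same nonzero eigenvalues as $S_N$, so $\|I-\eta G_N\|\le1$.

Let $R=C_3^L\bar t\delta^{-1/2}$ with $C_3$ large, and let $\eps_n$ be the error bound in Proposition \ref{P:width}. For the stated $n$, that proposition applies with probability at least $1-\delta/2$, and $\eps_n\le1$. We prove by induction on $t\le\bar t$ that $|\theta_t-\theta_0|\le R$ and $|\varrho_t|_N\le2|\varrho_0|_N$.

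Suppose this holds up to $t<\bar t$. Each step up to $\theta_{t+1}$ has length at most $C^L\delta^{-1/2}$, so $|\theta_{t+1}-\theta_0|\le R$. Integrate $\nabla_\theta F$ along the segment from $\theta_t$ to $\theta_{t+1}$, and apply Proposition \ref{P:width} and \eqref{E:Txi}. This gives
\begin{equation}\label{E:step}
u(\cdot;\theta_{t+1})-u(\cdot;\theta_t)=-\frac\eta N\sum_i\varrho_{t,i}\,g_{\xi_i}\circ\iota+E_t,\qquad\|E_t\|_{C^m(\QQ)}\le C\eta\eps_n|\varrho_t|_N .
\end{equation}
Applying the functionals $T_{\xi_i}$, we get $|\varrho_{t+1}-\wh\varrho_{t+1}|_N\le C\eta\eps_n(t+1)|\varrho_0|_N$. For the stated $n$ this is at most $|\varrho_0|_N$, which closes the induction.

Finally, sum \eqref{E:step} and compare with the recursion for $\wh w^t$:
\[
\|u(\cdot;\theta_t)-\wh w^t\circ\iota\|_{C^m(\QQ)}\le C^L\bar t^{\,2}\delta^{-1/2}\eps_n .
\]
This bound and \eqref{E:sampling} are each at most $\eps/2$ for the stated $n$ and $N$. \qed

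\subsection{Proof of Theorem \ref{T:main}}

For $C$ large, Theorem \ref{T:linear} gives $\|u_t-u^*\|_{H^m(\Omega)}\le\eps/2$. Apply Theorem \ref{T:finite} with $\bar t=t$ and with accuracy a small multiple of $\eps$. Since $L=O(\log(1/\eps))$ and $t=O(\log^2(1/\eps))$, its hypothesis holds when $C'$ is large. \qed

\subsection{Proof of Theorem \ref{T:threshold}}

We have $\|(I-\eta G)^tTK^{1/2}\|^2=\|(I-\eta G)^{2t}G\|\le\lambda/t$. Hence, for every $w$,
\begin{equation}\label{E:upper}
\|e_t\|\le\|T(w-w^*)\|+(\lambda/t)^{1/2}\|w\|_K .
\end{equation}
Also $\|w^{j+1}-w^j\|_K^2=\eta^2\langle Ge_j,e_j\rangle\le\eta(\|e_j\|^2-\|e_{j+1}\|^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E:path}
\|w^t\|_K^2\le(t/\lambda)\|Tu^*\|^2 .
\end{equation}
Let $\Pi_k$ denote the projection onto degrees at most $k$.

\emph{Part (i).} Take $w=\Pi_kw^*$ with $k=C\eps^{-1/r}$, so that $\|T(w-w^*)\|\le\eps/2$. Choose $L_1$ so that $\Lambda_L\ge k$; then $\chi^L\asymp k^2$. By \eqref{E:summary} and \eqref{E:tail},
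\[
\|w\|_K^2\lesssim\omega_L^{-1}k^{2(s-m)_+},\qquad\lambda\lesssim\sup_j\mu_jj^{2m}\lesssim L\omega_Lk^{2(m-s)_+}.
\]
Now \eqref{E:upper} gives $t_L(\eps)\lesssim L\eps^{-2}k^{2|m-s|}$.

\emph{A lower bound.} Theorem \ref{T:spectrum} and \eqref{E:lambda} give, for every $q\ge s$,
\begin{equation}\label{E:Sq}
\sup_j\mu_jj^{2q}\le C_q\,\mu_1\chi^{L(q-s)},\qquad\lambda\gtrsim\mu_1,\qquad\mu_1\lesssim L\omega_L .
\end{equation}
These hold for large $L$, and the remaining finitely many depths are absorbed into the constants.

Choose $x_0\in\Omega$ and $y_0\in\R^d$ at which the principal symbol of $\LL_1$ is nonzero. Take $\varphi\in C_c^\infty(\Omega)$ with $\varphi(x_0)\ne0$, and put $U_k(x)=\varphi(x)\cos(ky_0\cdot x)$ for real $k\geq1$. An operator of order $j$ maps $U_k$ to $k^j\operatorname{Re}(\varphi_ke^{iky_0\cdot x})$, with amplitudes $\varphi_k$ bounded in $C_c^\infty(\Omega)$. For $\LL_1$ these amplitudes have a nonzero limit. Hence there is $k_0$ such that, for $k\ge k_0$ and $q\ge0$,
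\[
\|\LL_1U_k\|_{L^2}\asymp k^m,\qquad\|U_k\|_{H^q}\le C_qk^q,\qquad\|\LL_1^*\LL_1U_k\|_{H^{-q}(\R^d)}\le C_qk^{2m-q}.
\]
Suppose that $u^*=U_k$ and $\|e_t\|\le\frac12\|\LL_1U_k\|_{L^2}$. Then
\[
\langle u_t,\LL_1^*\LL_1U_k\rangle=\langle\LL_1u_t,\LL_1U_k\rangle\gtrsim k^{2m},
\]
so $\|w^t\|_q\ge c_qk^q$. On the other hand, \eqref{E:path} and \eqref{E:Sq} give $\|w^t\|_q^2\le C_q\mu_1\chi^{L(q-s)}tk^{2m}/\lambda$.

The iteration is linear in $u^*$, and $ck^{-m-r}U_k$ lies in the unit ball of $H^{m+r}(\Omega)$. We conclude that
\begin{equation}\label{E:lower}
t_L(\eps)\ge c_q\,\frac\lambda{\mu_1}\,k^{2(s-m)}\Big(\frac{k^2}{\chi^L}\Big)^{q-s},\qquad k_0\le k\le c\,\eps^{-1/r},\quad q\ge s .
\end{equation}

\emph{Part (ii).} Take $k\asymp\eps^{-1/r}$. Then $k^2/\chi^L\gtrsim\eps^{-2\beta/r}$, and \eqref{E:lower} with $q$ large proves the claim.

\emph{Part (iii).} If $s\ge m$, take $q=s$ and $k\asymp\eps^{-1/r}$ in \eqref{E:lower}. Now let $s<m$. By part (ii) we may assume $L\ge(1-\beta/2)L_*(\eps)$.

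Let $w$ be the lift of $U_k$ with $k=c_4\Lambda_L$. Then
\[
\|T(w-\Pi_{\Lambda_L}w)\|\lesssim\Lambda_L^{-1}\|w\|_{m+1}\lesssim c_4k^m .
\]
For a small fixed $c_4$, this gives $\|T\Pi_{\Lambda_L}w\|\gtrsim k^m$. By \eqref{E:summary}, $\|\Pi_{\Lambda_L}w\|_K^2\lesssim\omega_L^{-1}k^{2s}$. Hence $\lambda\gtrsim\omega_L\chi^{L(m-s)}$. Applying \eqref{E:lower} with $k=k_0$ and $q=s$ gives
\[
t_L(\eps)\gtrsim\lambda/\mu_1\gtrsim L^{-1}\chi^{L(m-s)}\gtrsim\eps^{-2(1-\beta)(m-s)/r},
\]
which completes the proof. \qed

\end{document}
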